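# How Fine Should Pretraining Labels Be? A Computational Law of Label Granularity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pretraining on fine-grained labels often improves accuracy on a coarse task, until the labels become too fine. Existing theory explains the improvement for one training algorithm, at two granularities, on a kind of test sample that never occurs in training. We determine the sample complexity across granularities in a noisy hierarchical multi-view model without distribution shift. With $k$ subclasses and signal level $\lambda$, we prove that: 1) given unlimited computation, about $k/\lambda^2$ samples are necessary and sufficient, whatever the labels; 2) in polynomial time, the sample complexity is an explicit U-shaped function of the number of labels; and 3) the value of an arbitrary noisy or misaligned label space is a $\chi^2$-divergence. The upper bounds in 2) and 3) are attained by gradient descent on a two-layer ReLU network, followed by a simple readout. The matching lower bounds apply to every efficient learner and assume that partite planted clique is hard.

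## 1 Introduction

Label granularity is the number of classes into which a training set is divided. A picture can be labeled as a dog, as a poodle, or as one particular poodle, even if the final task is only to tell dogs from cats.

Hong et al. (2024) showed why the choice can matter. In their hierarchical multi-view model, a two-layer network trained on coarse labels learns only the common features. Trained on subclass labels, it also learns the rare ones. Their experiments show more than their theorems do: the benefit grows gradually with granularity, reverses when labels become very fine, and depends on how well the labels align with the data.

### 1.1 Goal of this paper

A theorem about one algorithm leaves open whether a better algorithm would make fine labels unnecessary. A comparison of two label spaces does not say how many labels to use. We therefore ask:

> **Theoretical question.** How many samples is a given label space worth to the *best* learner?

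We keep a two-level feature hierarchy and a binary target. Training and test inputs have the same distribution, so hard samples occur in training too.

### 1.2 Main results and theoretical contributions

Let there be $k$ equally frequent subclass features of signal level $\lambda\ll1$, and $g$ labels.

> **Theoretical results.**
>
> 1. *Statistically, granularity is irrelevant.* The sample complexity is $k/\lambda^2$ up to logarithms, even with coarse labels.
> 2. *Computationally, it follows a U-curve.* Up to subpolynomial factors, efficient learners need exactly the sample sizes below (shown for $\lambda\ge1/k$).
> 3. *Every label space has an effective granularity*, given by a $\chi^2$-divergence.

| Number of labels $g$ | Samples needed in polynomial time |
|---|---|
| $2$ to $k$ | $k^2/(g\lambda^2)$ |
| $k$ to $k/\lambda$ | $k/\lambda^2$ |
| $k/\lambda$ to $k^2$ | $g/\lambda$ |
| $k^2$ to $k^2/\lambda^2$ | $k\sqrt g/\lambda$ |
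| above $k^2/\lambda^2$ | $k^2/\lambda^2$ |

On the falling branch, doubling the number of labels is worth as much as doubling the data. On long-tailed data, subclass labels double the exponent of the learning curve (Corollary 5.4).

Two concepts drive the proofs.

1. *Resolving sets.* A feature can be used once the learner holds a set of patches that is both large enough and rich enough in that feature. Such sets exist long before they can be found efficiently. Labels help by pointing to them.
2. *Posterior recentering.* Class averages carry a weak signal that a reduction from planted clique must reproduce. Our reduction samples this signal first and hides the clique in what remains uncertain.

## 2 Related Work

### 2.1 The setting compared to the literature

Our data model adapts that of Hong et al. (2024), which builds on Allen-Zhu and Li (2023). We use stronger noise and random, nearly orthogonal features. We add no distractors at test time.

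Yi et al. (2016) showed that less label noise can narrow a statistical-computational gap, for sparse binary classification in a statistical query model. Azar and Nadler (2024) give low-degree bounds for a semi-supervised version. Fotakis et al. (2021) study the opposite direction to ours, learning fine labels from coarse ones.

The closest quantitative results concern unsupervised clustering. There, $k/\lambda^2$ and $k^2/\lambda^2$ are the thresholds predicted by Lesieur et al. (2016). Even, Giraud and Verzelen (2024) established the first, and established the second for low-degree polynomials. Applying their result inside each label suggests our falling branch. Our results go further in three ways:

1. They bound prediction of the coarse label, which does not require clustering.
2. They hold for all efficient algorithms, by reduction.
3. They cover the rising branch and arbitrary label spaces.

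### 2.2 The analytic tools compared to the literature

Our analysis of gradient descent tracks the coefficient of each training patch, as in Cao et al. (2022). Merging labels through a low-rank approximation follows McSherry (2001).

The reduction uses several known devices:

- Gaussianization, cloning and diagonal planting (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018, 2019).
- Rotation by a random centered matrix (Brennan and Bresler, 2020; Bresler and Jiang, 2023).
- Hiding one cluster among unstructured points while simulating the others (Kothari et al., 2023).

Bresler and Jiang identify the uncentered mean as the obstacle to tight reductions of this kind. We handle it by repeatedly revealing Gaussian observations, in the spirit of stochastic localization (El Alaoui and Montanari, 2022). Our last step passes from a spiked matrix to a spiked covariance. Earlier reductions between those models appear in Brennan and Bresler (2019) and Bresler and Harbuzova (2025).

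### 2.3 Consistency with existing empirical results

On iNaturalist, Hong et al. (2024) report a U-shaped error curve, no gain from random labels, and the best results for well-aligned labels. Pirovano et al. (2025) find that fine labels help mainly when data are scarce. Our theorems agree with these observations qualitatively. They do not explain why bad labels can do *worse* than coarse ones, since an optimal learner can ignore them.

## 3 Notations and Intuitions

### 3.1 Notations

Asymptotics are in the patch dimension $d$, and $L=\log d$. "With high probability" (whp) means with probability $1-d^{-\omega(1)}$. The constant $C$ may change from line to line. The norm $\|\cdot\|$ is the Euclidean or operator norm. A *standard* vector or matrix has i.i.d. $N(0,1)$ entries.

There are $n$ training samples, each with a constant number $P\ge2$ of patches. Throughout, for a fixed $\delta_0>0$,
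$$k\le d,\qquad n\le d^{1/5},\qquad d^{-1/5}\le\lambda\le d^{-\delta_0},\qquad \theta:=\lambda/\sqrt d .$$
The whole U-curve lies in this range when $k/\lambda\le d^{1/11}$.

### 3.2 Intuition: why the curve falls and then rises

Features have squared norm about $\lambda\sqrt d$, and noise is standard. Sum a set $J$ of training patches, $m$ of which show a feature $v$. Against a test patch showing $v$, the sum has signal $m\lambda\sqrt d$ and noise $\sqrt{|J|d}$. It is useful when
$$\lambda m\gg\sqrt{|J|}.$$

The patches showing $v$ themselves have $m=|J|\approx n/k$, so they suffice once $n\gg k/\lambda^2$. But the learner does not know which patches these are. One of $g\le k$ labels supplies a set with $m\approx n/k$ and $|J|\approx n/g$. This gives the falling branch.

When $g\gg k$, each label is pure but small, and the learner must find out which labels belong together. The label sums behave like $g$ points with signal level $\lambda n/g$. Pairwise comparison groups them when $\lambda n/g\gg1$. A spectral method groups them when $\lambda n/\sqrt g\gg k$. These give the rising branch.

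## 4 Problem Formulation

### 4.1 Data model: noisy hierarchical multi-view

**Definition 4.1 (Features).** There are two equally likely superclasses $\pm1$. Subclass $c$ has superclass $y(c)$ and frequency $\pi_c$. There are $k$ *marked* subclasses, and each superclass may also have one *plain* subclass. The common features $v_+,v_-$ and the features $v_c$ of marked subclasses are i.i.d. $N(0,\theta I_d)$. For plain subclasses, $v_c=0$.

**Definition 4.2 (Samples).** To draw a sample of subclass $c$, draw independent fair bits $a,b$ and standard vectors $\zeta_p$. Output, in random order, the patches
$$a\,v_{y(c)}+\zeta_1,\quad b\,v_c+\zeta_2,\quad\zeta_3,\ \dots,\ \zeta_P .$$
The sample is *easy* if it shows a common feature, *hard* if it shows only a subclass feature, and *blank* otherwise. Blank samples are pure noise, so we do not count errors on them.

**Definition 4.3 (Label channels).** A label channel is a fixed joint law of the subclass $c$ and a label $z$, with $\mathrm{poly}(d)$ labels, such that $z$ determines $y(c)$. The learner may know this law.

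**Definition 4.4 (Granularity $g$).** In the *balanced model*, each superclass has $k/2$ marked subclasses of frequency $1/(2k)$ and a plain subclass of frequency $1/4$. Let $g$ be even.

- *Merged labels* ($g$ divides $k$). The marked subclasses of each superclass form $g/2$ equal groups, and the label is the group. The two plain subclasses have their own labels.
- *Split labels* ($kL^2\le g\le d$). Each superclass has $g/2$ labels. Each label $z$ is attached to a subclass $c(z)$ of its superclass, drawn independently according to the frequencies. A sample has a uniform label $z$ and subclass $c(z)$. The learner knows the superclass of each label but not the map $c(\cdot)$.

With split labels, whp every marked subclass receives $(1+o(1))g/(2k)$ labels. Its realized frequency is therefore $(1+o(1))\pi_c$.

### 4.2 The learners

A learner maps the labeled training set and a test input to $\pm1$. Let $\mathrm{err}_c$ be its error probability on a fresh hard sample of subclass $c$, averaged over all randomness. Its *hard error* is the $\pi$-weighted average of $\mathrm{err}_c$ over marked subclasses.

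Subclass $c$ is *invisible* to the learner if its probability of answering $+1$ differs by $o(1)$ between a hard sample of $c$ and a blank sample. Two invisible subclasses from opposite superclasses satisfy
$$\mathrm{err}_c+\mathrm{err}_{c'}\ge1-o(1).\tag{1}$$

**Pretraining.** As in Hong et al. (2024), we use a convolutional ReLU network with a frozen second layer. It has one head for each observed label:
$$F_z(X)=\sum_{r=1}^M\sum_{p=1}^P\max\{0,\langle w_{z,r},x_p\rangle\},\qquad M=\lceil L^2\rceil .$$
Initialize $w_{z,r}\sim N(0,d^{-8}I)$. Run full-batch gradient descent on the summed cross-entropy, with step size $\eta=d^{-2}$, for any number of steps $T\in[d,\mathrm{poly}(d)]$.

**Readout.** A *pool* $Z$ is a set of labels from one superclass. Its filter is $w_Z=\sum_{z\in Z}\sum_rw_{z,r}$. The *score* of a filter $w$ on an input is $\max_p\langle w,x_p\rangle/\|w\|$. We predict the superclass of the highest-scoring filter. For merged labels, the pools are the single labels and the two superclasses. Appendix C constructs the pools for the other cases in polynomial time.

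**Efficient learners.** "Efficient" means randomized, possibly non-uniform, polynomial time. As usual for reductions between Gaussian models, we allow exact real arithmetic and sampling from explicit densities.

**Hypothesis (partite planted clique).** Divide $N$ vertices into known parts of sizes $q_1,\dots,q_K$ with $\sum_j1/q_j\le N^{-\Omega(1)}$. Choose one uniform vertex from each part. No efficient test distinguishes $G(N,1/2)$ from the same graph with a clique added on these vertices, except with advantage $o(1)$.

For **equal parts** the condition reads $K\le N^{1/2-\Omega(1)}$. This is the partite planted clique conjecture of Brennan and Bresler (2020), in non-uniform form. Allowing unequal parts is our extension, and it is used only for the most general case of Theorem 5.3(b).

## 5 Theoretical Results and Proof Strategy

### 5.1 Main results

Fix any $\delta>0$. The marked subclass $c$ below may depend on $d$, so all statements are uniform in $c$.

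**Theorem 5.1 (Unlimited computation).** Take any label channel, or split labels.

(a) If $n\lambda^2\pi_c\ge L^{10}$, a learner that uses only coarse labels is correct whp on easy samples and on hard samples of $c$.

(b) If $n\lambda^2\pi_c=o(1)$, then $c$ is invisible to every learner.

**Theorem 5.2 (The U-curve).** In the balanced model, let
$$n^*(g)=\frac1{\lambda^2}\times\begin{cases}k^2/g&\text{for merged labels},\\[2pt] \max\{k,\ \min\{\lambda g,\ \lambda k\sqrt g,\ k^2\}\}&\text{for split labels}.\end{cases}$$

(a) If $n\ge L^{10}n^*(g)$, the pretrained network with its readout has error $o(1)$ on both easy and hard samples.

(b) Assume the hypothesis for equal parts. If $n\le d^{-\delta}n^*(g)$, every efficient learner has hard error at least $1/2-o(1)$.

For a general channel, define the *effective granularity* at $c$ by
$$G_c=\sum_z\frac{\mathbb P(z\mid c)^2}{\mathbb P(z)}=1+\chi^2\big(\mathbb P(z\mid c)\,\|\,\mathbb P(z)\big).$$

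**Theorem 5.3 (Arbitrary label channels).** Let $n_c^*=1/(\lambda^2\pi_c^2G_c)$.

(a) If $n\ge L^{10}n_c^*$, the pretrained network with its readout is correct whp on easy samples and on hard samples of $c$.

(b) Assume the hypothesis. If $n\le d^{-\delta}n_c^*$, then $c$ is invisible to every efficient learner. Equal parts suffice when $\max_z\mathbb P(c\mid z)\le d^{o(1)}\pi_cG_c$, and in particular when the label is a function of the subclass.

Merged labels have $G_c=2g$. Labels drawn at random within a superclass have $G_c=2$, however many there are. If a merged label is kept with probability $\tau$ and otherwise redrawn uniformly within its superclass, then $G_c\asymp1+\tau^2g$.

**Corollary 5.4 (Scaling exponents).** Suppose each superclass has marked subclasses $j=1,\dots,k/2$ with frequencies proportional to $j^{-1-\alpha}$, for a fixed $\alpha>0$, and no plain subclass. Let $k\ge n$ and $\nu=\lambda^2n\ge d^{\Omega(1)}$. Under the equal-part hypothesis, the best hard error of an efficient learner is
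$$\nu^{-\frac{\alpha}{2(1+\alpha)}+o(1)}\ \text{ with coarse labels},\qquad \nu^{-\frac{\alpha}{1+\alpha}+o(1)}\ \text{ with subclass labels}.$$

*Proof.* The two channels have $G_c=2$ and $G_c=1/\pi_c$. By Theorem 5.3, the learnable frequencies end at $\pi^*=\nu^{-1/2}$ and $\pi^*=\nu^{-1}$ respectively, up to a factor $d^{\delta}$ for any $\delta>0$. The subclasses rarer than $\pi^*$ have total mass $\asymp(\pi^*)^{\alpha/(1+\alpha)}$. For the lower bound, apply (1) to pairs of equal frequency. ∎

### 5.2 Proof strategy

**Gradient descent builds sums of patches.** Each head gives the patches of its own label coefficients within a logarithmic factor of one another. It gives all other patches negligible coefficients (Appendix B). The upper bounds therefore reduce to finding resolving sets (Appendices A and C).

**Efficient learners cannot do better.** Fix $c$ and reveal everything that does not concern $v_c$. What remains is a hidden binary vector $u$, indexed by samples or by split labels. The data can be simulated from a noisy copy of $uu^\top$. For any vector $\hat u$,
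$$uu^\top=(u-\hat u)(u-\hat u)^\top+\hat uu^\top+u\hat u^\top-\hat u\hat u^\top.\tag{2}$$
If $\hat u$ is the mean of $u$, a planted clique supplies the first term. The cross terms need only a weak noisy observation of $u$, which the reduction draws itself. That observation moves the mean, so a second, weaker observation is needed, and so on. Below the threshold, this process converges in a constant number of rounds (Appendix E).

## 6 Discussion

*Q: Why must the noise be this strong?*

A: If $\lambda\ge L^2$, two patches showing the same feature are recognizable from their inner product. Nearest neighbors then works with coarse labels. The noise level of Hong et al. (2024) corresponds to $\lambda\ge\sqrt d$.

*Q: How can more labels hurt an optimal learner?*

A: Split labels come without the tree that relates them, as in ordinary flat pretraining. Given the map $c(\cdot)$, the learner could merge them and stay at the bottom of the curve. The rising branch is the cost of recovering that map.

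*Q: Is the unequal-part hypothesis plausible?*

A: It passes the usual low-degree test. Put $\kappa=\sum_j1/q_j$. The squared norm of the degree-$D$ likelihood ratio is $\sum_H\mathbb P(V(H)\subseteq\text{clique})^2$, summed over edge sets $H$ of size at most $D$. Each set of $t\le2D$ vertices supports at most $\min\{2^{t^2},(2D)^{2D}\}\le(2D)^{2t\sqrt D}$ of them. The sum is therefore at most $1+\sum_{t\ge2}(\kappa(2D)^{2\sqrt D})^t$, which is $1+o(1)$ for $D=(\log N)^{1.9}$. This is evidence, not a proof.

*Q: What are the limitations?*

A: The computational lower bounds are conditional, and they match the upper bounds in the exponent only. We assume $d\ge n^5$, a two-level feature hierarchy, and a constant fraction of samples that show no subclass feature. The lower bound for split labels also uses the plain subclasses. Our readout replaces gradient-based finetuning.

## 7 Conclusion

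In this model, fine labels barely change what can be learned from $n$ samples, but they change what can be learned in polynomial time by a factor of up to $k$ in sample size. The benefit of granularity, its reversal, and its dependence on alignment all follow from the cost of finding a resolving set.

# Appendix

## A Geometry and the Readout

Gaussian and $\chi^2$ tail bounds give the following whp, for all features $v\ne v'$ and all training and test noise vectors:
$$\big|\|v\|^2-\lambda\sqrt d\big|,\ |\langle v,v'\rangle|\le C\lambda L,\qquad|\langle v,\zeta_i\rangle|\le d^{1/4}L,\qquad|\langle\zeta_i,\zeta_j\rangle-d\mathbf 1_{i=j}|\le C\sqrt dL.\tag{3}$$
Hence all patches satisfy
$$|\langle x_i,x_j\rangle-d\mathbf 1_{i=j}|\le C\sqrt dL.\tag{4}$$

The singular values of a standard $h\times d$ matrix $\Xi$, with $h\le d$, lie in $\sqrt d\pm(\sqrt h+s)$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). When $\sqrt h+s\le\sqrt d$, this gives
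$$\|\Xi\Xi^\top-dI\|\le3\sqrt d(\sqrt h+s).\tag{5}$$

**Definition A.1.** Let $J$ be a nonempty set of training patches from one superclass, and let $m_v(J)$ of them show $v$. We say that $J$ *resolves* $v$ if $\lambda m_v(J)\ge L^4\sqrt{|J|}$. A *filter on $J$* is a positive multiple of a vector
$$w=\sum_{j\in J}\alpha_jx_j+w',\qquad1\le\alpha_j\le L^2,\qquad\|w'\|\le d^{1/4}\sqrt{|J|}.$$

**Lemma A.2.** Consider $\mathrm{poly}(d)$ such filters, chosen independently of the test noise. Whp the following holds. If the test sample shows $v$, and one of the filters is on a set resolving $v$, then the highest score belongs to the correct superclass.

*Proof.* By (4), the Gram matrix of the training patches is within $Cn\sqrt dL=o(d)$ of $dI$. Since $\|\alpha\|\ge\sqrt{|J|}$, we get $\|w\|=(1+o(1))\sqrt d\|\alpha\|$. By (3), for any feature $v$,
$$\Big|\langle w,v\rangle-\|v\|^2\sum_{j\text{ shows }v}\alpha_j\Big|\le2d^{1/4}L\sqrt{nP}\,\|\alpha\|+\|w'\|\|v\|=o(\|w\|).$$
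Whp every test noise vector satisfies $|\langle w,\zeta\rangle|\le L\|w\|$ for every filter.

A set from the wrong superclass shows no feature of the test sample, so its filter scores at most $L+o(1)$. The filter on the resolving set scores at least
$$(1-o(1))\frac{\lambda m_v(J)}{L^2\sqrt{|J|}}-L-o(1)\ge L^2/2.\qquad∎$$

## B Pretraining Dynamics

**Lemma B.1.** Suppose at least two labels occur. Whp, after pretraining, every nonempty pool $Z$ has $w_Z$ equal to a filter on the set $J_Z$ of all patches of samples labeled in $Z$.

*Proof.* Write $w^t_{z,r}=w^0_{z,r}+\sum_j\alpha^t_{z,r,j}x_j$. If patch $j$ belongs to sample $i$, one step adds
$$\eta\,\big(\mathbf 1_{z_i=z}-\mathrm{softmax}_z(F(X_i))\big)\,\mathbf 1\{\langle w^t_{z,r},x_j\rangle>0\}$$
to $\alpha_{z,r,j}$. Call $j$ *inside* for $z$ if $z_i=z$, and *outside* otherwise. Inside coefficients are nondecreasing, outside coefficients are nonincreasing, and $|\alpha^t|\le\eta t$. Let $n_z$ be the number of samples labeled $z$, and put $\tau_t=\min\{\eta t,1/(Md)\}$.

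*Upper bounds.* We show by induction on $t\le T$ that, for a large constant $C_1$,
$$\text{(I)}\ \ \sum_r\alpha^t_{z,r,j}\le C_1L/d\ \text{ for inside }j,\qquad\text{(II)}\ \ |\alpha^t_{z,r,j}|\le\eta+n_zL^3d^{-3/2}\ \text{ for outside }j.$$

Assume both up to time $t$, and put $E=\langle w^t_{z,r},x_j\rangle-\alpha^t_{z,r,j}\|x_j\|^2$. Whp $\|w^0_{z,r}\|\le2d^{-7/2}$, so (4) gives
$$|E|\le4d^{-3}+C\sqrt dL\sum_{j'}|\alpha^t_{z,r,j'}|.$$
By (I) and (II), the last sum is at most $Cn_zL/d$. It is also at most $CnML\tau_t$, because each term is at most $\min\{\eta t,C_1L/d\}$. Thus
$$|E|\le Cn_zL^2/\sqrt d=o(1/M),\qquad\text{and}\qquad|E|=o(d\tau_t)\ \text{ for }t\ge1.\tag{6}$$

An outside coefficient moves only when its patch is active. This requires $|\alpha|\,\|x_j\|^2\le|E|$, and hence $|\alpha|\le n_zL^3d^{-3/2}$. It then moves by at most $\eta$, which proves (II).

By (6), every wrong head outputs $o(1)$ on every training sample. Suppose the sum in (I) has reached $(C_1-1)L/d$. Then $F_{z_i}(X_i)\ge(C_1-1)L/2-1$, so $1-\mathrm{softmax}_{z_i}\le1/T$ for large $C_1$. The sum overshoots this level by at most $M\eta$, and grows by at most $M\eta$ in total afterwards. Since $2M\eta\le L/d$, this proves (I).

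*Lower bounds.* Let $A_i^t=\eta\sum_{s<t}(1-\mathrm{softmax}_{z_i}(F^s(X_i)))$. Every inside coefficient of sample $i$ is at most $A_i^t$. While $A_i^t\le1/(Md)$, we therefore have $F_{z_i}(X_i)\le2P+1$. Some other head is nonnegative, so $A_i$ then grows by at least $c_0\eta$ per step, where $c_0=1/(1+e^{2P+1})$. Hence $A_i^t\ge c_0\tau_t$ for all $t$.

Suppose an inside patch is active for neuron $r$ at all times before $t\ge1$. Its coefficient then equals $A_i^t$. By (6), its preactivation at time $t$ is at least $c_0\tau_td/2-o(d\tau_t)>0$. So inside patches that start active stay active. By Hoeffding's inequality, whp each patch starts active for at least $M/3$ neurons of its own head. Since $\tau_T=1/(Md)$,
$$c_0/(3d)\le\sum_r\alpha^T_{z,r,j}\le C_1L/d\qquad\text{for inside }j.$$

*Pools.* Multiply $w_Z$ by $3d/c_0$. The inside terms give each patch of $J_Z$ a coefficient in $[1,L^2]$. Let $w'$ collect the outside terms and the initialization. By (II), the outside terms give each patch a coefficient of size at most $C|J_Z|L^5/\sqrt d$. Therefore
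$$\|w'\|\le C|J_Z|\sqrt n\,L^5+o(1)\le CnL^5\sqrt{|J_Z|}\le d^{1/4}\sqrt{|J_Z|}.\qquad∎$$

## C Upper Bounds

By Lemmas A.2 and B.1, the network succeeds once some pool has a resolving set $J_Z$. We always include the two superclasses as pools. Every upper bound assumes $n\lambda^2\ge L^{10}$, so whp both superclasses occur and these pools resolve $v_\pm$. This handles easy samples.

Suppose a pool $Z$, fixed before the samples are drawn, satisfies
$$n\lambda^2\,\mathbb P(c,Z)^2/\mathbb P(Z)\ge L^9/C.\tag{7}$$
The counts $m_{v_c}(J_Z)$ and $|J_Z|/P$ are binomial, with means $n\mathbb P(c,Z)/2$ and $n\mathbb P(Z)$. Both means are at least $L^9/C$. By Chernoff bounds, $J_Z$ resolves $v_c$ whp.

### C.1 Merged labels, and Theorem 5.3(a)

The merged label of $c$ has $\mathbb P(c,Z)^2/\mathbb P(Z)=g/(2k^2)$. So (7) holds, which proves Theorem 5.2(a) for merged labels.

For a general channel, use the pools
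$$Z_{c,j}=\{z:2^{-j}<\mathbb P(c\mid z)\le2^{1-j}\},\qquad 1\le j\le\lceil\log_2d\rceil,$$
for all marked $c$. Note that $\pi_c^2G_c=\sum_z\mathbb P(z)\mathbb P(c\mid z)^2$, and that this is at least $1/n$ by assumption. Labels outside these pools contribute at most $d^{-2}$ to the sum. So some $Z=Z_{c,j}$ contributes at least $\pi_c^2G_c/(CL)$, and
$$\mathbb P(c,Z)^2/\mathbb P(Z)\ge4^{-j}\mathbb P(Z)\ge\pi_c^2G_c/(CL).$$
This gives (7). ∎

### C.2 Split labels

Suppose first that $k^2$ attains the inner minimum in $n^*(g)$. Conditionally on a typical map $c(\cdot)$, the superclass pools then satisfy (7).

Otherwise, $n\lambda^2\ge L^{10}k$ and at least one of the following holds:
$$\text{(i) } n\ge L^{10}g/\lambda,\qquad\qquad\text{(ii) } n\ge L^{10}k\sqrt g/\lambda\ \text{ and }\ \sqrt g\le k/\lambda.$$
In both cases $R:=n/g\ge L^{10}$. Whp every label has $n_z=(1+o(1))R$ samples, and each of the bits $a,b$ equals one on $(1+o(1))R/2$ of them.

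*The pools.* Work within one superclass. Let $s_z$ be the sum of all patches labeled $z$, divided by $\sqrt{Pn_z}$. Define
$$Y_{zz'}=(\langle s_z,s_{z'}\rangle-d\mathbf 1_{z=z'})/\sqrt d,\qquad\beta=\lambda R/(4P).$$
Let $\hat Y$ be a best approximation of $Y$ of rank at most $k$. For each row of $Y$ and each row of $\hat Y$, form the pool of labels whose entry exceeds $3\beta/2$.

*Signal and noise.* Write $s_z=\mu_z+\xi_z$, where $\mu_z$ is the feature part and the $\xi_z$ are independent standard vectors. The matrix $Y^\circ_{zz'}=\langle\mu_z,\mu_{z'}\rangle/\sqrt d$ has rank at most $k/2+1\le k$. By (3), its entry is $(2+o(1))\beta$ when $z$ and $z'$ share a marked subclass, and $(1+o(1))\beta$ otherwise.

Whp each cross term $\langle\mu_z,\xi_{z'}\rangle/\sqrt d$ has size at most $C\sqrt RLd^{-1/4}$. The matrix of cross terms then has norm at most $Cg\sqrt RLd^{-1/4}=o(\sqrt g)$. Together with Gaussian tail bounds and (5) for $s=\sqrt g$, this gives whp
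$$\max_{z,z'}|Y_{zz'}-Y^\circ_{zz'}|\le CL,\qquad\|Y-Y^\circ\|\le C\sqrt g.$$

*Good subclasses.* A marked subclass $c$ has $r_c=(1+o(1))g/(2k)$ labels. Call it *good* if some pool differs from this set of labels in at most $r_c/2$ elements. Such a pool has $m_{v_c}(J_Z)\ge n/(Ck)$ and $|J_Z|\le Cn/k$. It resolves $v_c$ because $n\lambda^2\ge L^{10}k$.

In case (i), $\beta\ge L^{10}/C$. Thresholding $Y$ then makes no mistake, and every marked subclass is good.

In case (ii), $\beta\ge L^{10}k/(C\sqrt g)$. The matrix $\hat Y-Y^\circ$ has rank at most $2k$ and norm at most $2\|Y-Y^\circ\|$, so $\|\hat Y-Y^\circ\|_F^2\le Ckg$. Thresholding $\hat Y$ therefore misjudges at most $Ckg/\beta^2\le Cg^2/(kL^{20})$ entries. A subclass that is not good has at least $r_c^2/2$ misjudged entries in its own rows. So at most $Ck/L^{20}$ subclasses are not good, and the hard error is $o(1)$. This completes Theorem 5.2(a). ∎

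### C.3 Proof of Theorem 5.1(a)

Let $r=\lceil L^9/\lambda^2\rceil$. For sets $J,J'$ of $r$ training patches, put $f_v(J)=m_v(J)/r$ and
$$H(J,J')=\frac1{\lambda\sqrt d\,r^2}\sum_{i\in J,\,j\in J'}\big(\langle x_i,x_j\rangle-d\mathbf 1_{i=j}\big).$$
We claim that whp, uniformly over such sets,
$$H(J,J')=\sum_vf_v(J)f_v(J')+o(1).$$
By (3), the feature–feature terms give the main term, and the feature–noise terms contribute at most $2L/(\lambda d^{1/4})=o(1)$. For the noise–noise terms, apply (5) with $s=C\sqrt{rL}$ and take a union bound over all sets of at most $2r$ patches. They contribute at most $C\sqrt{L/r}/\lambda=o(1)$.

Call $J$ *coherent* if it lies in one superclass and $H(J,J)\ge0.9$. A coherent set has a dominant feature with $f_v\ge0.89$. Two coherent sets have $H\ge0.79-o(1)$ if their dominant features agree, and $H\le0.22+o(1)$ otherwise.

By exhaustive search, find a maximal family of coherent sets with pairwise $H<1/2$. Its members have distinct dominant features, so there are at most $k+2$ of them. By maximality, each feature shown at least $r$ times is dominant in some member. That member resolves it, since $0.89\lambda\sqrt r\ge L^4$. Whp $v_c$ and $v_\pm$ are each shown at least $r$ times. Now apply Lemma A.2 to the filters $\sum_{j\in J}x_j$. ∎

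## D The Statistical Lower Bound

For $\Sigma,\Sigma'\succeq I$, the two KL divergences between $N(0,\Sigma)$ and $N(0,\Sigma')$ sum to
$$\tfrac12\mathrm{tr}\big(\Sigma^{-1}(\Sigma'-\Sigma)\Sigma'^{-1}(\Sigma'-\Sigma)\big)\le\tfrac12\|\Sigma-\Sigma'\|_F^2.$$
By Pinsker's inequality,
$$\mathrm{TV}\big(N(0,\Sigma)^{\otimes d},N(0,\Sigma')^{\otimes d}\big)\le\sqrt d\,\|\Sigma-\Sigma'\|_F.\tag{8}$$

Fix $c$ and give the test sample index $0$. Let $U\in\{0,1\}^{n+1}$ indicate the samples that show $v_c$. Thus $U_0=1$ for a hard test sample and $U_0=0$ for a blank one.

Take the second patch of each sample, before shuffling, and subtract any feature other than $v_c$. Stack these as the rows of the *$c$-matrix*, which equals $Uv_c^\top$ plus standard noise. Given $U$, its $d$ columns are i.i.d. $N(0,I+\theta UU^\top)$.

**Proof of Theorem 5.1(b).** Condition on all training labels, subclasses and bits, on the patch orders, and on the other features. Only the $c$-matrix depends on $U_0$. If $m$ training samples show $v_c$, then by (8), switching $U_0$ changes its law by at most $\sqrt d\,\theta\sqrt{2m+1}$ in total variation. The expectation of this bound is at most $\lambda\sqrt{n\pi_c+1}=o(1)$. ∎

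## E Computational Lower Bounds

We use two operations on Gaussian observations.

- *Cloning.* If $x\sim N(m,I)$ and $\xi$ is fresh standard noise, then $(x\pm\xi)/\sqrt2$ are independent and distributed as $N(m/\sqrt2,I)$.
- *Whitening.* For a linear map $\Phi$ with $\|\Phi\|\le\sigma$, let $[\Phi x]_\sigma$ be $\Phi x$ plus fresh $N(0,\sigma^2I-\Phi\Phi^*)$ noise. If $x\sim N(m,I)$, the result is $N(\Phi m,\sigma^2I)$. If $\|\Phi\|>\sigma$, we first replace $\Phi$ by zero.

Matrices are treated as vectors under the Frobenius norm. Both facts also hold conditionally on any variables independent of the noise in $x$.

### E.1 From a graph to a Gaussian matrix

**Lemma E.1.** Let the part sizes $q_j$ be multiples of four, with $N=\sum_jq_j\le d^3$ and $\sum_j1/q_j\le d^{-\Omega(1)}$. Let $s\in\{0,1\}^N$ have one uniformly placed $1$ in each part, and let $\mu=1/(\sqrt2L)$. Under the hypothesis for sizes $q_j/4$, no efficient test distinguishes $\mu ss^\top+W$ from a standard matrix $W$.

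*Proof.* In each part of size $q_j$, set one uniformly chosen diagonal bit to one and let the others be fair. Whp at least $q_j/4$ of these bits are ones. Embed the $j$th part of the input graph among those positions by a uniform injection. Copy the input edges, and fill all other pairs with fair bits.

In the planted case, each clique vertex is uniform among the ones of its part. So the result is a symmetric matrix with ones on the support of $ss^\top$, including the diagonal, and fair bits elsewhere.

In the null case, only the diagonal is biased. In part $j$ its likelihood ratio is $2\cdot\#\{\text{ones}\}/q_j$, which has variance $1/q_j$. The total $\chi^2$-divergence from fair bits is $\prod_j(1+1/q_j)-1=o(1)$.

Let $\varphi$ be the standard normal density. Replace each $1$ by a draw from $N(1/L,1)$. Replace each $0$ by a draw from the density proportional to $(2\varphi(x)-\varphi(x-1/L))_+$. The negative part lies in $x>L\log2$ and has mass $e^{-\Omega(L^2)}$. So a fair bit becomes $N(0,1)$ up to that error. Finally, clone each entry to fill positions $(i,j)$ and $(j,i)$, keeping one clone on the diagonal. ∎

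### E.2 Posterior recentering

**Proposition E.2.** Let $\varepsilon=d^{-\delta'}$ for a fixed $\delta'>0$, and let $h\le d^{1/5}$. Let $u\in\{0,1\}^h$ have independent coordinates with means $p_i\le\bar p_i$, where the $\bar p_i\in[1/d,1]$ take $O(L)$ distinct values. Suppose that
$$1/d\le\beta\le\varepsilon,\qquad\beta^2\sum_ip_i\bar p_i\le\varepsilon^2.\tag{9}$$
For $u_0\in\{0,1\}$, let $\bar Y=\beta(u_0,u)(u_0,u)^\top+W$ with $W$ standard. Under the hypothesis, no efficient test distinguishes $u_0=0$ from $u_0=1$. Equal parts suffice if $\bar p$ is constant.

*Proof.* For $h=0$ the two laws are within $\beta$ in total variation, so assume $h\ge1$. For each value of $u_0$ we build a reduction. Its input is a matrix $Q$ from Lemma E.1. Note that (9) gives $\beta\|p\|\le\varepsilon$.

*Step 1: choose the parts.* Let $m_0=\sqrt\varepsilon/\beta\ge\varepsilon^{-1/2}$. For each value $\rho$ of $\bar p$, greedily divide the corresponding coordinates into blocks of mass $\sum p_i\le2m_0$, all but one of mass at least $m_0$. Give each such block a part of size $q=4\lceil m_0/\rho\rceil\le8m_0/\rho$. Then $N\le d^3$, and
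$$\sum_j\frac1{q_j}\le\frac{\sum_ip_i\bar p_i}{m_0^2}+\frac{CL}{m_0}\le\varepsilon+CL\sqrt\varepsilon .$$
So Lemma E.1 applies. The parts are equal when $\bar p$ is constant.

*Step 2: draw weak observations.* Let $\ell=\lceil2/\delta'\rceil$ and $\gamma_t=\varepsilon^{t/2}$. Draw $u^\circ$ from the law of $u$, and set
$$D_t=\gamma_tu^\circ+\xi_t\quad(1\le t\le\ell),\qquad D_0=\sqrt2\,\beta u_0u^\circ+\xi_0,$$
with independent standard $\xi_t$. Then discard $u^\circ$. All posteriors given these observations are explicit product measures. Put
$$\hat u_t=\mathbb E[u^\circ\mid D_1,\dots,D_t],\qquad\hat u=\hat u_\ell,\qquad\tilde u=\mathbb E[u^\circ\mid D_0,\dots,D_\ell].$$
Let $\Delta_0=\hat u_0=p$, and let $\Delta_t=\hat u_t-\hat u_{t-1}$ for $t\ge1$.

Whp all entries of the $D_t$ have size at most $L$. An observation of strength $\gamma$ then changes each log-odds by at most $2\gamma L$. Hence, for $t\ge1$,
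$$\hat u_{t,i},\,\tilde u_i\le2p_i,\qquad|\Delta_{t,i}|\le CL\gamma_tp_i,\qquad|\tilde u_i-\hat u_i|\le CL\beta p_i.\tag{10}$$

*Step 3: let the clique select a posterior sample.* Build a block-diagonal $h\times N$ matrix $B$. For each vertex in the part of block $I$, draw an independent vector from $\prod_{i\in I}\mathrm{Bernoulli}(\tilde u_i)$. Subtract $\hat u_I$ and use the result as that vertex's column.

Given the $D_t$, the mean of one block of $B$ has squared norm
$$q\|\tilde u_I-\hat u_I\|^2\le CL^2\beta^2m_0^2=CL^2\varepsilon\le1.$$
The centered block has independent entries bounded by one. Its row and column variance sums are at most $V=16m_0$. By the matrix Bernstein inequality (Tropp, 2012), its norm exceeds $x$ with probability at most $(|I|+q)\exp(-x^2/(2V+2x/3))$. So whp
$$\|B\|^2\le Cm_0L^4.\tag{11}$$

*Step 4: assemble the matrix.* Let $\sigma=(\ell+1)^{-1/2}$, and define the linear maps
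$$\Phi_tx=\frac\beta{\gamma_{t+1}}(\Delta_tx^\top+x\Delta_t^\top)\quad(0\le t<\ell),\qquad\Phi_\ell Q=\frac\beta\mu BQB^\top.$$
By (10) and (11), whp all of them have norm at most $C\sqrt\varepsilon L^5<\sigma$. Set
$$Y=\sum_{t<\ell}[\Phi_tD_{t+1}]_\sigma+[\Phi_\ell Q]_\sigma-\beta\hat u\hat u^\top.$$
Output $Y$, bordered by two clones of $D_0$ as row and column $0$, with a fresh $N(0,1)$ entry in the corner.

*Planted input.* Suppose $Q=\mu ss^\top+W$, and define $u=\hat u+Bs$. The vector $s$ selects one column per block, independently of $B$. So, given $D=(D_0,\dots,D_\ell)$, the vector $u$ is a posterior sample, and $(u,D)$ has the law of $(u^\circ,D)$. We may therefore regard each $D_t$ as an observation of $u$ with independent standard noise.

Let $W_t$ be the noise in the $t$th bracket. For $t<\ell$, the map $\Phi_t$ depends only on $D_1,\dots,D_t$. Thus $W_t$ is $N(0,\sigma^2I)$ given $u$, $D_0,\dots,D_t$ and $W_0,\dots,W_{t-1}$. Likewise, $W_\ell$ is $N(0,\sigma^2I)$ given $s$, $B$, $D$ and the earlier noises. Hence $\sum_tW_t$ is standard and independent of $(u,D_0)$.

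By (2) and the identity $\sum_{t<\ell}\Delta_t=\hat u-\Delta_\ell$, whp
$$Y=\beta uu^\top-\beta(\Delta_\ell u^\top+u\Delta_\ell^\top)+\sum_{t\le\ell}W_t .$$
The middle term has Frobenius norm at most $CL\gamma_\ell\sqrt h=o(1)$, since $\gamma_\ell\le1/d$. Conditioning on $s$, $B$, $D$ and the earlier noises shows that deleting it only shifts the mean of $W_\ell$, at a cost of $o(1)$ in total variation. The corner costs at most $\beta$. So the output is within $o(1)$ of $\bar Y$.

*Null input.* Suppose $Q$ is standard. The last bracket is then white noise, independent of $B$ and $D$. So $Y$ is generated from $D_1,\dots,D_\ell$ by a rule that does not involve $u_0$. Given $D_1,\dots,D_\ell$, the $\chi^2$-divergence of the law of $D_0$ for $u_0=1$ from its law for $u_0=0$ is, whp,
$$\prod_i\big(1+\hat u_i^2(e^{2\beta^2}-1)\big)-1\le e^{C\beta^2\|p\|^2}-1=o(1).$$
So the two reductions have null outputs within $o(1)$ of each other.

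By Lemma E.1, the planted output of each reduction is efficiently indistinguishable from its null output. The triangle inequality finishes the proof. ∎

### E.3 From the matrix to samples

**Lemma E.3.** Suppose $U=(u_0,Au)$, where $A$ is a known binary matrix with at most one $1$ per row and at most $R\ge1$ per column. From $\bar Y$ with $\beta=2\lambda R$, one can efficiently generate the $c$-matrix up to total variation $o(1)$.

*Proof.* Let $\bar A=\mathrm{diag}(1,A)$, so that $\|\bar A\|^2\le R$. Draw a standard $(n+1)\times d$ matrix $\Gamma$. Whp $\|\Gamma\|\le2\sqrt d$, and then the map
$$\bar Y\mapsto\bar A\bar Y\bar A^\top\Gamma/(2R\sqrt d)$$
has norm at most one. Whitening yields $\theta UU^\top\Gamma+\Xi$, where $\Xi$ is standard and independent of $(U,\Gamma)$. Output
$$(\Gamma+\theta UU^\top\Gamma+\Xi)/\sqrt2 .$$
Given $U$, this expression has i.i.d. centered Gaussian columns with covariance $I+(\theta+\theta^2\|U\|^2/2)UU^\top$. By (8), its distance from the $c$-matrix is at most $\sqrt d\,\theta^2\|U\|^4\le(n+1)^2/\sqrt d=o(1)$. ∎

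In both proofs below, we reveal enough side information to generate the training set and the test input from the $c$-matrix. The reduction draws the other features and the remaining patches itself. If the side information satisfies (9) with probability $1-o(1)$, then Proposition E.2 and Lemma E.3 make $c$ invisible. Non-uniformity lets us fix the side information, among those satisfying (9), on which the learner has the largest advantage.

### E.4 Proof of Theorem 5.3(b)

For each training sample, reveal its label, its bit $a$ and its patch order. Also reveal which subclass feature other than $v_c$ it shows, if any. Let $u_i$ indicate that sample $i$ shows $v_c$. These indicators remain independent.

If another subclass feature is shown, then $p_i=0$. Otherwise $p_i\le\mathbb P(c\mid z_i)$. Indeed, given the label, showing $v_c$ has probability $\mathbb P(c\mid z_i)/2$, while showing no other subclass feature has probability at least $1/2$.

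Take $A=I$ and $\beta=2\lambda$. Let $\bar p_i$ be $\max\{\mathbb P(c\mid z_i),1/d\}$ rounded up to a power of two. Then
$$\mathbb E\Big[\beta^2\sum_ip_i\bar p_i\Big]\le8\lambda^2n(\pi_c^2G_c+1/d)\le8d^{-\delta}+8d^{-4/5}.$$
Also $\beta\le2d^{-\delta_0}$. By Markov's inequality, (9) holds with probability $1-o(1)$ for a small enough $\delta'$.

For the equal-part claim, take the constant $\bar p=\max\{\max_z\mathbb P(c\mid z),1/d\}$. The expectation is then at most $4\lambda^2n\pi_c\bar p\le d^{-\Omega(1)}$, and the same argument applies. ∎

### E.5 Proof of Theorem 5.2(b)

By (1), it suffices to show that every marked $c$ is invisible. For merged labels this is the equal-part case of Theorem 5.3(b), because $\pi_c^2G_c=g/(2k^2)$.

For split labels, Theorem 5.1(b) covers the case $\lambda^2n\le d^{-\delta}k$. So assume
$$\lambda^2n\le d^{-\delta}\min\{\lambda g,\ \lambda k\sqrt g,\ k^2\}.\tag{12}$$

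Reveal the labels, both bits and the patch orders of all training samples. Reveal $c(z)$ for every label, except that $c$ and the plain subclass of $y(c)$ are reported by the same symbol. Let $h\le\min\{n,g\}$ of the observed labels carry this symbol. For these labels, put $u_z=\mathbf 1\{c(z)=c\}$. The $u_z$ are i.i.d. with mean $2/(k+2)$, so we can take the constant $\bar p=2/k$.

Let $A_{iz}=1$ when sample $i$ has label $z$ and bit $b=1$. Then $U=(u_0,Au)$. Whp no label occurs more than $R=L^2\max\{1,n/g\}$ times. Take $\beta=2\lambda R$ and apply (12).

- If $n\ge g$, then $\beta=2L^2\lambda n/g\le2L^2d^{-\delta}$. Also $\beta^2h\bar p^2\le CL^4\big(\lambda n/(k\sqrt g)\big)^2\le CL^4d^{-2\delta}$.
- If $n<g$, then $\beta\le2L^2d^{-\delta_0}$. Also $\beta^2h\bar p^2\le CL^4\lambda^2n/k^2\le CL^4d^{-\delta}$.

In both cases (9) holds with constant $\bar p$. So $c$ is invisible under the equal-part hypothesis. ∎
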